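# A Short Proof of Monotonicity for Watson Sampling with Angular Central Gaussian Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sablica, Hornik and Leydold studied rejection sampling from the Watson distribution in dimension $d\ge2$, using the optimally tuned angular central Gaussian envelope of Kent, Ganeiber and Mardia. They proved that the rejection constant decreases for negative and increases for positive values of the concentration parameter, and they found its limits at both ends. Their proof rests on a separately published bound for a ratio of Kummer functions and on the asymptotics of these functions. We give a self-contained proof that needs neither. When all proposals are generated from the same uniform vector, the chance of accepting each single proposal is already monotone, and the theorem follows by averaging. Both limits then come from one gamma integral.

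**Keywords** Rejection sampling · Watson distribution · Angular central Gaussian distribution · Coupling

## 1 Introduction

The cost of a rejection sampler is governed by its rejection constant, the expected number of proposals per accepted draw. For directional distributions this constant usually involves a special function, so even an explicit formula may not reveal which parameters are the most expensive.

Kent et al. (2018) proposed angular central Gaussian (ACG) envelopes for the Bingham distribution. They computed the high concentration limit of the rejection constant and observed empirically that it is the worst case. For the Watson subfamily, Sablica et al. (2022, Theorem 1) proved that the constant is monotone on each side of the uniform distribution, and they evaluated both limits in their Theorem 2. We refer throughout to this preprint, whose journal version is Sablica et al. (2025).

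Their proof differentiates the logarithm of the rejection constant. The sign of the derivative is then equivalent to an inequality for a ratio of Kummer functions, which is taken from Sablica and Hornik (2022). Such inequalities can be derived from Riccati equations, see the survey by Segura (2024). Power (2026b) follows the same plan for the Ulrich–Wood sampler of the von Mises–Fisher distribution, where he obtains the required inequality by integration by parts and Cauchy–Schwarz. For general Bingham distributions, Power (2026a) bounds the rejection constant by $(1.316\ldots)\sqrt d$, using the Gaussian S-inequality and a comparison theorem for quadratic forms. That bound gives neither the monotonicity nor the exact worst case for the Watson distribution.

Here we prove both theorems of Sablica et al. (2022) without differentiating the rejection constant or estimating any moment of the target. Our observation is that a proposal is accepted with probability $\psi(1+s\xi)$, where the function $\psi$ has a single peak at $1$, the random variable $\xi$ does not depend on the concentration $\kappa$, and $s$ is an increasing function of $\kappa$ that vanishes at $0$. Moving $\kappa$ away from $0$ therefore moves every proposal away from the peak.

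## 2 The Watson distribution and its envelope

Let $d\ge2$. Densities on the unit sphere $\mathbb S^{d-1}\subset\mathbb R^d$ are taken with respect to the uniform distribution $\upsilon_d$. Fix $\mu\in\mathbb S^{d-1}$ and let

$$V\sim\upsilon_d,\qquad T=(\mu'V)^2\sim\mathrm{Beta}\left(\tfrac12,\tfrac{d-1}2\right).$$

For $\kappa\in\mathbb R$, the Watson density is

$$f_\kappa(x)=\frac{e^{\kappa(\mu'x)^2}}{M(1/2,d/2,\kappa)}.$$

The denominator $M(1/2,d/2,\kappa)=\mathbb E\,e^{\kappa T}$ is Kummer's function. We will use only that $f_\kappa$ integrates to one.

For a symmetric positive definite matrix $\Omega$, the vector

$$X=\frac{\Omega^{-1/2}V}{\|\Omega^{-1/2}V\|}\tag{1}$$

has the ACG density $g_\Omega(x)=|\Omega|^{1/2}(x'\Omega x)^{-d/2}$ (Mardia and Jupp, 2000, p. 182). Indeed, $X$ is distributed as the direction of a $N(0,\Omega^{-1})$ vector. Up to factors depending only on $d$, its density is thus $|\Omega|^{1/2}\int_0^\infty r^{d-1}e^{-r^2x'\Omega x/2}\,dr\propto g_\Omega(x)$, and the case $\Omega=I$ fixes the constant.

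The sampler of Kent et al. (2018) is tuned by the solution $b>\max(2\kappa,0)$ of

$$\frac1{b-2\kappa}+\frac{d-1}b=1.\tag{2}$$

There is exactly one, since on this range the left side decreases continuously from $\infty$ to $0$. The envelope is $g_\Omega$ with

$$\Omega=\frac{bI-2\kappa\mu\mu'}{d},$$

where the factor $1/d$ is for convenience and does not affect $g_\Omega$. The rejection constant (Sablica et al., 2022, Eq. 2) is

$$\mathcal M_d(\kappa)=\frac{(d/e)^{d/2}\,e^{b/2}}{M(1/2,d/2,\kappa)\sqrt{(b-2\kappa)\,b^{d-1}}}=\frac{e^{(b-d)/2}}{M(1/2,d/2,\kappa)\,|\Omega|^{1/2}}.\tag{3}$$

Since $\kappa(\mu'x)^2=(b-d\,x'\Omega x)/2$ on the sphere, a proposal $x$ is accepted with probability

$$\frac{f_\kappa(x)}{\mathcal M_d(\kappa)\,g_\Omega(x)}=\psi\left(\frac1{x'\Omega x}\right),\qquad\text{where}\quad\psi(w)=\left(\frac{e^{1-1/w}}{w}\right)^{d/2},\quad w>0.\tag{4}$$

As $(\log\psi)'(w)=d(1-w)/(2w^2)$, the function $\psi$ increases strictly on $(0,1]$ to $\psi(1)=1$ and decreases strictly on $[1,\infty)$.

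## 3 Simulating with common random numbers

We generate the proposal (1) from the same $V$ for all $\kappa$. Put $s=1-d/b$. By (2), the eigenvalues of $\Omega^{-1}$ orthogonal to $\mu$ and along $\mu$ are, respectively,

$$\frac db=1-s\qquad\text{and}\qquad\frac d{b-2\kappa}=1+(d-1)s.$$

Both are positive, so $-1/(d-1)<s<1$. Subtracting their reciprocals gives

$$\frac{2\kappa}d=\frac1{1-s}-\frac1{1+(d-1)s}.$$

On this interval the right side increases strictly from $-\infty$ to $\infty$ and vanishes at $s=0$. Hence $s$ increases strictly from $-1/(d-1)$ to $1$ as $\kappa$ runs through $\mathbb R$, with $s=0$ at $\kappa=0$.

By (1),

$$\frac1{X'\Omega X}=V'\Omega^{-1}V=(1-s)(1-T)+\bigl(1+(d-1)s\bigr)T=1+s(dT-1).\tag{5}$$

Now put $x=X$ in (4) and take expectations. Since $\mathbb E[f_\kappa(X)/g_\Omega(X)]=\int f_\kappa\,d\upsilon_d=1$, we obtain

$$\frac1{\mathcal M_d(\kappa)}=\mathbb E\,\psi\bigl(1+s(dT-1)\bigr).\tag{6}$$

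**Theorem 1** (Sablica et al. (2022))**.** *For every $d\ge2$, the rejection constant (3) is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$, with $\mathcal M_d(0)=1$. Writing $\mathcal M_d(\pm\infty)$ for its limits, we thus have*

$$1\le\mathcal M_d(\kappa)<\mathcal M_d(-\infty)\quad(\kappa\le0),\qquad 1\le\mathcal M_d(\kappa)<\mathcal M_d(\infty)\quad(\kappa\ge0).$$

*Proof.* Almost surely $dT\ne1$. Fix such a value of $T$. The point $1+s(dT-1)$ equals $1$ at $\kappa=0$. As $\kappa$ moves away from $0$ in either direction, so does $s$, and the point moves strictly away from $1$ while staying on one side of it. Hence $\psi(1+s(dT-1))$ decreases strictly from $\psi(1)=1$. The same is then true of its expectation (6). □

Formula (6) also gives both limits at once.

**Theorem 2** (Sablica et al. (2022))**.** *Let $c_k=\Gamma(k/2)\,(2e/k)^{k/2}$. For every $d\ge2$,*

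$$\mathcal M_d(-\infty)=\frac{c_{d-1}}{c_d}=\frac1{\sqrt{2e}}\,\frac{\Gamma((d-1)/2)}{(d-1)^{(d-1)/2}}\,\frac{d^{d/2}}{\Gamma(d/2)},$$

$$\mathcal M_d(\infty)=\frac{c_1}{c_d}=\sqrt{2\pi e}\,\frac{(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}.$$

*As $d\to\infty$, $\mathcal M_d(-\infty)\sim\sqrt{d/(d-1)}$ and $\mathcal M_d(\infty)\sim\sqrt{de/2}$.*

*Proof.* The argument of $\psi$ in (6) tends to $dT$ as $\kappa\to\infty$, and to $d(1-T)/(d-1)$ as $\kappa\to-\infty$. Both limits have the form $dY/k$ with $Y\sim\mathrm{Beta}(k/2,m)$ and $m=(d-k)/2$, where $k=1$ and $k=d-1$, respectively. Since $\psi$ is continuous and bounded, (6) tends to

$$\begin{aligned}
\mathbb E\,\psi(dY/k)&=\frac{\Gamma(d/2)}{\Gamma(k/2)\Gamma(m)}\left(\frac{ek}d\right)^{d/2}\int_0^1e^{-k/(2y)}\left(\frac1y-1\right)^{m-1}\frac{\mathrm dy}{y^2}\\
&=\frac{\Gamma(d/2)}{\Gamma(k/2)\Gamma(m)}\left(\frac{ek}d\right)^{d/2}e^{-k/2}\int_0^\infty e^{-ku/2}u^{m-1}\,\mathrm du=\frac{c_d}{c_k}.
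\end{aligned}$$

Here $u=1/y-1$, and the last integral equals $\Gamma(m)(2/k)^m$. The asymptotics follow from $c_1=\sqrt{2\pi e}$ and Stirling's formula, which reads $c_k\sim\sqrt{4\pi/k}$. □

Because the proof of Theorem 1 compares single proposals, it yields more than the monotonicity of the expected cost.

**Corollary 1.** *Fix $d\ge2$ and $\mu$, and let $V_i\sim\upsilon_d$ and $U_i\sim U(0,1)$, $i\ge1$, be independent. For each $\kappa$, form the $i$-th proposal from $V_i$ by (1), and accept it if $U_i$ is at most the probability (4). Then almost surely the index $N(\kappa)$ of the first accepted proposal is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$.*

*Proof.* By (4) and (5), proposal $i$ is accepted exactly when $U_i\le\psi\bigl(1+s(d(\mu'V_i)^2-1)\bigr)$. As in the proof of Theorem 1, if this holds at $\kappa$, it holds at every parameter between $0$ and $\kappa$. □

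Several ingredients above have earlier counterparts. The bound $\psi\le1$ is the envelope inequality of Kent et al. (2018), who also found the value $c_1/c_d$ and its asymptotics. Power (2026a) writes the density ratio as a function of $x'\Omega x$, as in (4), and expresses the acceptance probability as $c_d$ times the density at $1$ of a weighted sum of chi-squared variables. In the Watson case, his identity and (6) are equivalent through polar coordinates. Power (2026b) evaluates the corresponding von Mises–Fisher limit by dominated convergence and a gamma integral, as in our proof of Theorem 2. What is new, to our knowledge, is the use of the affine dependence on $s$ in (5) to obtain monotonicity before averaging.

## 4 Conclusions

We gave a self-contained proof of the monotonicity and the limits of the rejection constant of the optimally tuned ACG sampler for the Watson distribution, for all $d\ge2$ and both signs of $\kappa$. The tuning equation makes $\Omega^{-1}$ move along a straight line through the identity matrix, and the single peak of $\psi$ then gives the monotonicity. This replaces the derivative of the rejection constant, the bound for Kummer's function ratio, and the asymptotic expansions of $b$ and of Kummer's function. It also shows that, with common random numbers, the number of iterations is itself monotone on each side of $\kappa=0$.

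## References

John T. Kent, Asaad M. Ganeiber, and Kanti V. Mardia. A new unified approach for the simulation of a wide class of directional distributions. *Journal of Computational and Graphical Statistics*, 27(2):291–301, 2018. Earlier version: arXiv:1310.8110.

Kanti V. Mardia and Peter E. Jupp. *Directional Statistics*. Wiley, 2000.

Sam Power. A complexity bound for the Kent–Ganeiber–Mardia sampler for the Bingham distribution. arXiv:2608.20475, 2026a.

Sam Power. Uniform efficiency of the Ulrich–Wood sampler for the von Mises–Fisher distribution. arXiv:2609.27884, 2026b.

Lukas Sablica and Kurt Hornik. On bounds for Kummer's function ratio. *Mathematics of Computation*, 91(334):887–907, 2022. doi: 10.1090/mcom/3690.

Lukas Sablica, Kurt Hornik, and Josef Leydold. Random sampling from the Watson distribution. Preprint, Vienna University of Economics and Business, 2022. doi: 10.57938/6e5ffebc-7ad2-4225-9909-d8833529e808.

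Lukas Sablica, Kurt Hornik, and Josef Leydold. Efficient sampling from the Watson distribution in arbitrary dimensions. *Journal of Computational and Graphical Statistics*, 2025. doi: 10.1080/10618600.2024.2416521.

Javier Segura. On bounds for ratios of contiguous hypergeometric functions. arXiv:2408.05573, 2024.
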